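# One Decentralized Controller for $k$ Sensor and Link Failures at Unknown Times: Polynomial Peak Bounds for Fixed $k$ under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The absence of unstable resilient fixed modes guarantees a stabilizing decentralized controller for each set of failures. It does not tell the control stations which controller to use, nor what finding out will cost. This paper bounds that cost for arbitrary linear discrete-time plants and information patterns. Consider an architecture with $N$ sensors, actuators and links, in which up to $k$ sensors and links may fail permanently. Suppose that each failure set, if known in advance, admits a linear decentralized controller whose coefficients, closed-loop gain and time constant are bounded by $\gamma$. For a known bound on the disturbances and the initial state, we construct one nonlinear decentralized controller that keeps all signals within $(N\gamma)^{O(k)}$ times that bound. The failures may occur at arbitrary times, no station is notified, and no link is added. The estimate does not depend on the state dimension. It extends to actuator failures if stations can tell which of their own links are cut, and a centralized controller meeting the bound $\gamma$ exists after the actuators of any two failure sets are removed. For large $\gamma$, a lower bound valid for all deterministic decentralized controllers shows that the exponent is optimal up to a constant factor.

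## I. Introduction

Large control systems are run by many stations, each of which sees a few measurements. When an attack or a fault disables some components, the right response may involve stations far from the damage. Those stations have to discover what happened while the plant, possibly unstable, keeps moving.

Pequito, Khorrami, Krishnamurthy and Pappas [1] asked for an architecture and a control law that together retain a prescribed performance under such disruptions. They introduced *resilient fixed modes*, which extend the fixed modes of Wang and Davison [2] to a collection of failure sets. This notion examines one failure set at a time and allows a different controller for each. Operation requires a single controller, and [1] searches for a common static gain by an iteration that need not succeed. Later work on structural resilience has mainly studied the complexity of verifying and selecting architectures [3], [4]. Here we ask how much of the performance available for each failure set separately can be delivered by one controller.

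Three lines of research bear on this question. Reliable control seeks one time-invariant controller for all failures, and finds it under sufficient conditions [5] or for single faults in a centralized loop [6]. The general problem is one of simultaneous stabilization, which has obstructions of its own [7].

Periodic control [8] and switching control, including decentralized versions [9], avoid these obstructions by visiting candidate controllers in turn. Each wrong candidate may amplify the state. For example, the recent centralized bound of [10] has a transient term $\exp(O(L\log L))$ for $L$ candidates, and here the number of failure sets can be of order $N^k$. The improvement in [11] depends on how many models can be tested under one controller.

Active fault diagnosis designs inputs that separate fault hypotheses in spite of bounded noise [12], [13], and has been applied to interconnected systems [14]. We borrow separating inputs from this literature, and signaling through the plant from [15], [16]. In a general architecture, however, a station may never be able to diagnose some failures, and different stations learn at different times. We know of no earlier polynomial bound on the resulting transient.

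Our construction rests on one observation. A station that is barely influenced by a failure, or by the reactions to it, sees signals as small as in a scenario with fewer failures. Its outdated control law then contributes only a bounded disturbance. A station that is appreciably influenced can be told of the failure along the same path that carries the influence.

The contributions are threefold: (*i*) under a known disturbance bound, one controller with peak $(N\gamma)^{O(k)}$ for $k$ unannounced, permanent sensor and link failures at arbitrary times; (*ii*) a bound of the same form with actuator failures, under local link monitoring and an additional actuator redundancy condition; and (*iii*) examples, for every $k$ and $\gamma\ge4(2k+1)^4$, in which every deterministic decentralized controller has peak at least $(N\gamma)^{k/8}$.

Section II states the problem, and Section III collects the tools. Section IV presents the results and the controller. Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

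## II. Problem Formulation

Consider the plant

$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad y[t]=Cx[t]+v[t],\qquad t\ge0, \tag{1}$$

with $p$ scalar actuators and $m$ scalar sensors. The information pattern is a nonempty set $\mathcal K$ of links $(j,i)$ from sensor $j$ to actuator $i$. *Station* $i$ is the node that drives actuator $i$. The sensors, actuators and links are the *components*, and their number is $N=m+p+|\mathcal K|\ge3$. We write

$$z[t]=(x[t],y[t],u[t-1]),\qquad \xi[t]=(w[t-1],v[t]),$$

with $u[-1]=0$ and $w[-1]=x[0]$. Thus $\xi$ includes the initial state.

A *failure collection* $\mathcal F$ is a nonempty family of sets of at most $k$ components, $1\le k\le N$, that is closed under taking subsets. The *cause* of a link $(j,i)$ is sensor $j$ if this sensor belongs to some member of $\mathcal F$, and is the link itself otherwise. Since a station cannot directly tell a lost link from a lost sensor, we require $\mathcal F$ to be closed under replacing a link by its cause. This holds for the link collections of [1, Definition 1], once subsets are included, and for the collection of all sets of at most $k$ components.

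A *scenario* $\omega$ consists of a member of $\mathcal F$ and an arbitrary onset time for each of its elements. Failures are permanent. A failed actuator applies zero input, and a station is *live* until its actuator fails. A link is *cut* once it or its sensor has failed. A cut link delivers zero or, more generally, any values in $[-1,1]$.

*Definition 1:* A *decentralized controller* computes each $u_i[t]$ as a deterministic function of $t$ and of the values delivered to station $i$ up to time $t$. Under *link monitoring*, station $i$ also knows which of its own links are currently cut. The *peak* of the controller is the supremum of $\|z[t]\|_\infty$ over all times, all scenarios, and all $\xi$ with $\sup_t\|\xi[t]\|_\infty\le1$. ⋄

The unit bound is a normalization of a known bound on $\xi$. We compare the peak with what linear controllers achieve when the failures are known. For a causal linear operator $X$, let $X(r,t;c,s)$ be its coefficient from coordinate $c$ at time $s$ to coordinate $r$ at time $t$. For $\mu\ge1$, set

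$$\|X\|_\mu=\sup_{r,t}\sum_{c,\;s\le t}\mu^{t-s}\,|X(r,t;c,s)|.$$

A linear controller $u=Kz+d$, with an additive input $d$, gives a closed loop $z=T(\xi,d)$.

*Definition 2:* The controller $K$ has *index at most* $\gamma\ge1$ if $\|K\|_\mu\le\gamma$ and $\|T\|_\mu\le\gamma$ for $\mu=e^{2/\gamma}$. It *avoids* a set $\Theta$ of components if its row $i$ vanishes for every actuator $i\in\Theta$, and every other row $i$ reads only past values of $u_i$ and measurements $y_j$ with $(j,i)\in\mathcal K\setminus\Theta$ and sensor $j\notin\Theta$. ⋄

The index bounds the coefficients, the closed-loop gain and the closed-loop time constant. A time-invariant controller has *finite order* if it uses finitely many lags. It may be unstable, because a station can read its own past inputs. We use the following assumptions.

**A1** For each $\Theta\in\mathcal F$, some finite-order time-invariant controller of index at most $\gamma$ avoids $\Theta$. ⋄

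**A2** For all $\Theta,\Theta'\in\mathcal F$, some linear controller of index at most $\gamma$, which may read all of $z$, uses no actuator in $\Theta\cup\Theta'$. ⋄

If no actuator can fail, then **A2** follows from **A1**. The problems we address are these.

$\mathcal P_1$: Construct one decentralized controller whose peak is polynomial in $N$ and $\gamma$ for each fixed $k$. ∘

$\mathcal P_2$: Determine how the degree of this polynomial must grow with $k$. ∘

## III. Preliminaries and Terminology

We write $\|X\|$ for the norm with $\mu=1$, and $|h|$ for the sum of the absolute values of the entries of a row $h$. The restriction of $h$ to a set $\mathcal S$ is $h_{\mathcal S}$. A *point* is a pair (station, time).

The norms $\|\cdot\|_\mu$ are submultiplicative. Restricting causal operators to a time interval preserves products and does not increase norms.

Let $P$ be the open-loop operator from $u$ to $z$, and let $H$ be the part of $T$ that acts on $d$. Both are strictly causal, and

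$$H=P+HKP=P+PKH. \tag{2}$$

For two controllers, writing $Kz+d=K'z+(d+(K-K')z)$ gives

$$T=T'+H'(K-K')T,\qquad H=H'+H'(K-K')H. \tag{3}$$

Each entry in these identities is a finite sum, so they require no stability.

We also use a special case of Ball's plank theorem [17]. If $\ell_1,\dots,\ell_R$ are linear functionals on a finite-dimensional normed space, then some $\sigma$ in the unit ball satisfies $|\ell_a(\sigma)|\ge\|\ell_a\|/R$ for all $a$.

## IV. Resilient Decentralized Control with a Single Controller

We first address $\mathcal P_1$ for sensor and link failures of which nobody is notified.

*Theorem 1:* Suppose that no member of $\mathcal F$ contains an actuator and that **A1** holds. Then, without link monitoring, there is a decentralized controller with peak at most
$$\lceil30N\gamma^3\rceil^{23k+29}.\qquad ⋄$$

The next result admits actuator failures, which are not announced either.

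*Theorem 2:* Suppose that **A1** and **A2** hold. Then, under link monitoring, there is a decentralized controller with peak at most
$$\lceil10N\gamma\rceil^{23k+29}.\qquad ⋄$$

Both controllers have finite memory. Each station runs a finite-order linear law selected from a finite table, and adds a probing input. We have not optimized the constants, but the order of the exponent cannot be improved, which answers $\mathcal P_2$.

*Theorem 3:* For every $k\ge1$ and $\gamma\ge4(2k+1)^4$, there is an architecture with $N=2k^2+3k$ that satisfies **A1** for the collection of all sets of at most $k$ links, and in which every decentralized controller has peak at least
$$\left(\frac{\sqrt\gamma}{4k+2}\right)^k\ge(N\gamma)^{k/8}.$$
This holds even under link monitoring and with all failures at time zero. ⋄

The hypothesis of Theorem 1 is a quantitative form of the criterion in [1].

*Corollary 1:* Let $\mathcal F$ consist of sets of links. If the plant has no resilient fixed mode of modulus at least one with respect to $\mathcal F$, then **A1** holds for some finite $\gamma$, and Theorem 1 applies. ⋄

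The construction has two parts. We first decide which failures each station must know at each time. We then show that the stations can acquire exactly this knowledge.

### A. What each station needs to know

We use the constants

$$\begin{gathered}
\Lambda=\lceil10N\gamma\rceil,\quad \nu=e^{1/\gamma},\quad W=\Lambda^2,\quad M=\Lambda^{5k+4},\quad S=\Lambda^{21k+28},\\
G=4\gamma(2\gamma^2)^k,\quad \varepsilon=\frac1{76k\gamma^5G^2},\quad g=\frac{\varepsilon}{2N^2M},\quad R=2NWM^2.
\end{gathered}\tag{4}$$

Here $W$ is a window length, $G$ a gain bound and $S$ the probing amplitude. As verified in the Appendix,

$$\frac{Sg}{3\gamma^2R}\ge5G,\qquad \nu^W\ge S\ge\frac\gamma\varepsilon. \tag{5}$$

To treat both theorems together, give each sensor a *start time* $t_j\in\{0,\dots,W\}\cup\{\infty\}$, before which it is ignored. Let $U$ be the projection onto the coordinates $(y_j,t)$ with $t<t_j$. For each $\Theta\in\mathcal F$, fix a controller $K^\Theta=K_0^\Theta(I-U)$ of index at most $\gamma$, where $K_0^\Theta$ is time-invariant, has finite order and avoids $\Theta$. For Theorem 2, all $t_j$ are zero and this is **A1**. We assume **A2** throughout.

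Let $\mathcal R_i[t]$ be the set of coordinates of $z[t]$ available to station $i$. It consists of $u_i[t-1]$ and those $y_j[t]$ with $t\ge t_j$ whose link to $i$ exists and is not cut.

**Procedure 1**: Fix a threshold $\theta_{i,e}\in[0,\infty]$ for every station $i$ and component $e$. Given a scenario $\omega$, define sets $\kappa_i[t]$ and a linear controller $K^\omega$ recursively, starting from $\kappa_i[-1]=\emptyset$. Let $T^\omega,H^\omega$ be its closed-loop operators. Their rows at time $t$ depend only on the rows of $K^\omega$ before $t$. Define the *influence*

$$I_{i,e}[t]=\max_{r\in\mathcal R_i[t]}\ \sum_{(j,s):\ \max(0,t-W)\le s<t,\ e\in\kappa_j[s]}|H^\omega(r,t;j,s)|.$$

If actuator $i$ has failed by time $t$, set $\kappa_i[t]=\{i\}$. Otherwise, set

$$\kappa_i[t]=\kappa_i[t-1]\ \cup\ \{\text{causes of the cut links into } i\}\ \cup\ \{e: I_{i,e}[t]>\theta_{i,e}\}. \tag{6}$$

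Row $(i,t)$ of $K^\omega$ is row $(i,t)$ of $K^{\kappa_i[t]}$. ∘

Let $\Gamma\in\mathcal F$ be the set of components that fail in $\omega$, with links replaced by their causes. By induction, $\kappa_i[t]\subseteq\Gamma$, so the procedure is well defined. The controller $K^\omega$ uses no failed actuator and no cut link.

For $\Theta\subseteq\Gamma$, let $Q_\Theta$ project inputs onto the points with $\kappa_j[s]\not\subseteq\Theta$. Let $\Pi_\Theta$ project $z$ onto the pairs $(r,t)$ such that $r\in\mathcal R_i[t]$ for some station $i$ that is live at $t$ and has $\kappa_i[t]\subseteq\Theta$. Procedure 1 limits influence in the switched loop. The first lemma transfers this property to the loop of $K^\Theta$.

*Lemma 1:* If all thresholds are at most $\varepsilon$, then $\|\Pi_\Theta H^\Theta Q_\Theta\|_\nu\le1/(2G)$ for every scenario and every $\Theta\subseteq\Gamma$. ⋄

An induction on $|\Theta|$ then bounds the gain, however many stations switch and whenever they do so.

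*Lemma 2:* If all thresholds are at most $\varepsilon$, then $\|T^\omega\|_\nu\le G$ for every scenario. ⋄

### B. How each station learns it

The *situation* of a pair $(\omega,t)$ consists of its *age* $\min(t,2W)$, the set of components that have failed by time $t$, and the sequence of vectors $\kappa[s]$ for $\max(0,t-W)\le s\le t$. There are infinitely many scenarios, but few situations.

*Lemma 3:* There is a set of at most $M$ pairs $(\omega,t)$, independent of the thresholds, that exhibits every situation that occurs. ⋄

*Lemma 4:* The thresholds can be chosen in $[0,\varepsilon]$ so that, in every scenario,
$$I_{i,e}[t]\notin(\theta_{i,e},\theta_{i,e}+g]$$
whenever $i$ is live at $t$ and $e\notin\kappa_i[t-1]$. ⋄

Fix these thresholds. A *probing table* $\sigma$ assigns a number to each station, residue modulo $W$, and member of $\mathcal F$. In scenario $\omega$, set

$$d^\omega_j[s]=\sigma(j,\,s\bmod W,\,\kappa_j[s])$$

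if $j$ is live at $s$, and $d_j^\omega[s]=0$ otherwise. A failed actuator therefore signals by the absence of its probe. The *signature* of a coordinate $r$ is

$$\psi_r(\omega,t)=\sum_{j}\ \sum_{\max(0,t-W)\le s<t}H^\omega(r,t;j,s)\,d_j^\omega[s].$$

It is linear in $\sigma$, and otherwise depends only on the situation and the *phase* $t\bmod W$.

Call $(\omega,t)$ and $(\omega',t')$ *comparable at* $i$ if they have the same age and phase, station $i$ is live in both, the same links into $i$ are cut, and $\kappa_i^\omega[t-1]=\kappa_i^{\omega'}[t'-1]$.

*Lemma 5:* There is a probing table with entries in $[-S,S]$ such that:

(*a*) if two pairs are comparable at $i$ and $\kappa_i^\omega[t]\ne\kappa_i^{\omega'}[t']$, then $|\psi_r(\omega,t)-\psi_r(\omega',t')|\ge5G$ for some $r\in\mathcal R_i[t]$;

(*b*) if no actuator can fail, then $|\psi_{y_j}(\omega,t)|\ge5G$ whenever row $(y_j,t)$ of $H^\omega$, restricted to lags at most $W$, has absolute sum at least $\varepsilon$. ⋄

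The stations can now follow Procedure 1 without knowing $\omega$.

> **ALGORITHM 1:** Operation of a live station $i$ at time $t$
>
> **Input:** its stored set $\hat\kappa_i$ (initially empty), its cut links, and its readings.
>
> **Output:** the input $u_i[t]$.
>
> 1: Find a pair $(\omega',t')$ with the current age and phase in which $i$ is live, has the same cut links, and has $\kappa_i^{\omega'}[t'-1]=\hat\kappa_i$, and for which $|z_r[t]-\psi_r(\omega',t')|\le2G$ for all $r\in\mathcal R_i[t]$.
>
> 2: Set $\hat\kappa_i=\kappa_i^{\omega'}[t']$.
>
> 3: Apply $u_i[t]=(K^{\hat\kappa_i}z)_i[t]+\sigma(i,t\bmod W,\hat\kappa_i)$.

Step 1 searches a precomputed table with at most $WM$ entries. Without link monitoring, Lemma 5(*b*) identifies the cut links, because every intact link in use carries a large signal.

*Corollary 2:* In either Theorem 1 or Theorem 2, suppose that all failures occur by a known time. Then updating and probing can be switched off at a known later time. The peak bound is unchanged, and
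$$\limsup_t\|z[t]\|_\infty\le G\,\limsup_t\|\xi[t]\|_\infty .$$
If $\xi$ eventually vanishes, then $z$ tends to zero exponentially. For Theorem 1, $G$ is computed with $3\gamma^3$ in place of $\gamma$. ⋄

*Remark 1:* Corollary 2 covers the setting of [1], where the failure set is fixed from the start. In that setting $N$ affects only the transient, since $G$ depends on $\gamma$ and $k$ alone. ⋄

## V. Illustrative Example

Consider a cascade of $k$ stages, each with $k+1$ actuators:

$$x_0[t+1]=w_0[t],\qquad x_l[t+1]=a\,x_{l-1}[t]+\sum_{b=0}^k u_{l,b}[t]+w_l[t],\quad 1\le l\le k. \tag{7}$$

The sensors are $y_l=x_l+v_l$ for $0\le l<k$. Station $(l,b)$ has one link, from sensor $l-1$. After any $k$ link failures, every stage retains a link. If the failures are known, one connected station per stage applies $-a\,y_{l-1}$, and all signals are $O(a^2)$ when $a\ge k$.

Now apply Procedure 1, with zero start times, when the link of the acting station at stage $l$ is cut. That station influences $y_l$ one step later, so the stations of stage $l+1$ learn of the failure at that time. The other stations of stage $l$ are never influenced and never learn. None of them takes over, and the signal crosses this stage with gain $a$. Their own readings remain small, however, so the damage is one bounded injection.

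This is one step of the induction in Lemma 2. The proof of Theorem 3 shows that every controller loses a factor of at least $a/(2k+1)$ at each of the $k$ stages.

## VI. Conclusions and Further Research

For permanent sensor and link failures and a known disturbance bound, performance certified one failure set at a time can be delivered by one decentralized controller, with a loss that is polynomial for fixed $k$. The degree must grow linearly with $k$. The same holds for actuator failures under link monitoring and **A2**.

Several questions remain. Our bound is a peak bound at a known noise level rather than an induced gain, and the probes are large and persist as long as failures may occur. We do not know whether **A2** or link monitoring can be removed from Theorem 2, or whether the dependence on $N$ is necessary. Attacks that falsify messages arbitrarily are outside the model.

## APPENDIX

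**Verification of (5):** We have $k,N,\gamma\le\Lambda/10$ and $G\le\Lambda^{2k+1}$. Hence

$$\frac\gamma\varepsilon\le\frac{15\gamma^2GR}{g}=4560\,k\gamma^7N^3WG^3M^3\le\Lambda^{11+2+(6k+3)+(15k+12)}=S.$$

Since $\Lambda\ge30$, we also have $W/\gamma\ge10k\Lambda\ge49k\ln\Lambda\ge\ln S$. ■

**Proof of Lemma 1:** Write $\Pi=\Pi_\Theta$, $Q=Q_\Theta$ and $\Delta=K^\Theta-K^\omega$, so that $\|\Delta\|_\nu\le2\gamma$.

Consider a point $(i,t)$ with $\kappa_i[t]\subseteq\Theta$. If $i$ has failed, then $i\in\Theta$, and row $(i,t)$ of $\Delta$ vanishes. If $i$ is live, then $\kappa_i[t]$ contains the causes of its cut links. Both controllers therefore read only pairs $(r,s)$ with $s\le t$ and $r\in\mathcal R_i[s]$. Since $\kappa_i[s]\subseteq\kappa_i[t]$ for such $s$,

$$\text{row }(i,t)\text{ of }\Delta\text{ reads only the range of }\Pi_{\kappa_i[t]}. \tag{8}$$

In particular, $(I-Q)\Delta=(I-Q)\Delta\Pi$.

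Fix $t$, and restrict all operators to the interval $[\max(0,t-W),t]$. Put $E=\Pi H^\omega Q$. Every point selected by $Q$ holds some $e\in\Gamma\setminus\Theta$. By (6), the points holding this $e$ contribute at most $\varepsilon$ to any row selected by $\Pi$. Thus $\|E\|\le k\varepsilon$.

Let $H_0=H^\omega-E$, so that $\Pi H_0Q=0$. For strictly causal $X$, define

$$F(X)=(I-X\Delta)^{-1}X=\sum_{n\ge0}X(\Delta X)^n,$$

which is a finite sum. By (3), $F(H^\omega)=H^\Theta$. Since $\Pi H_0\Delta=\Pi H_0(I-Q)\Delta\Pi$, induction on $n$ gives $\Pi H_0(\Delta H_0)^nQ=0$. Hence $\Pi F(H_0)Q=0$. Moreover,

$$H^\Theta-F(H_0)=(I-H^\omega\Delta)^{-1}E\,(I-\Delta H_0)^{-1}=(I+H^\Theta\Delta)\,E\,(I+\Delta F(H_0)).$$

The norm $D$ of this difference therefore satisfies

$$D\le3\gamma^2k\varepsilon\,(3\gamma^2+2\gamma D).$$

As $6\gamma^3k\varepsilon\le1/2$, we obtain $D\le18\gamma^4k\varepsilon$.

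Return to the unrestricted operators, and let $h$ be a row of $\Pi H^\Theta Q$ at time $t$. Its lags up to $W$ contribute at most $D$ to $|h|$. The other lags contribute at most $\gamma\nu^{-2W}\le\varepsilon$, by the index bound and (5). So $|h|\le19\gamma^4k\varepsilon$. The $\nu^2$-weighted sum of $h$ is at most $\gamma$. By the Cauchy–Schwarz inequality, its $\nu$-weighted sum is at most $(19\gamma^5k\varepsilon)^{1/2}=1/(2G)$. ■

**Proof of Lemma 2:** Restrict to a finite horizon, so that $Y=\|T^\omega\|_\nu$ is finite. Let $Y_l$ be the maximum of $\|\Pi_\Theta T^\omega\|_\nu$ over $\Theta\subseteq\Gamma$ with $|\Theta|\le l$, and let $Y_{-1}=0$. With $\Delta$ as above, (3) gives

$$T^\omega=T^\Theta-H^\Theta(I-Q_\Theta)\Delta T^\omega-H^\Theta Q_\Theta\Delta T^\omega. \tag{9}$$

A row $(i,t)$ of $(I-Q_\Theta)\Delta$ vanishes unless $i$ is live and $\kappa_i[t]$ is a proper subset of $\Theta$. By (8),

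$$\|(I-Q_\Theta)\Delta T^\omega\|_\nu\le2\gamma Y_{|\Theta|-1}.$$

Put $q=2\gamma^2\ge2$. Multiplying (9) by $\Pi_\Theta$ and using Lemma 1 yields

$$Y_l\le\gamma+qY_{l-1}+\gamma Y/G.$$

For $\Theta=\Gamma$ we have $Q_\Theta=0$, so (9) gives $Y\le\gamma+qY_{k-1}$. Therefore

$$Y\le(1+q+\dots+q^k)(\gamma+\gamma Y/G)\le2q^k(\gamma+\gamma Y/G)=\frac G2+\frac Y2 .$$

Thus $Y\le G$ on every horizon. ■

**Proof of Lemma 3:** The restriction of $H^\omega$ to an interval depends only on the restrictions of $P$ and $K^\omega$. Also, $U$ is constant in time from $W$ on. Hence the situation at time $t$ is a fixed function of the situation at $t-1$ and the set of components failed by $t$.

Each $\kappa_i$ changes at most $k+1$ times. Put $V=(p(k+1)+3)(W+1)$. Let $\tau$ be zero or an onset time, and suppose that no onset occurs in $(\tau,\tau+V)$. Among the $p(k+1)+1$ consecutive blocks of $W+1$ steps after time $\tau+2W$, one contains no change of $\kappa$. At the end of that block, two successive situations coincide. The situation is therefore constant from time $\tau+V-1$ until just before the next onset.

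Given $(\omega,t)$, discard the failures after $t$, and list the remaining onsets as $0\le\tau_1\le\dots\le\tau_l\le t$. By the preceding paragraph, a gap longer than $V$ in this list can be shortened to $V$, with all later times shifted, without changing the final situation.

It thus suffices to take the pairs whose gaps are all at most $V$. Their number is at most $(N+1)^k(V+1)^{k+1}$. This is at most $M$, because $V+1\le5N^2W\le\Lambda^4$. ■

**Proof of Lemma 4:** Put $J=2N^2M$. Choose the thresholds independently and uniformly from $\{0,g,\dots,(J-1)g\}\subset[0,\varepsilon]$. Fix $i$, $e$ and one of the pairs $(\omega,t)$ of Lemma 3.

If $i$ is live at $t$ and $e\notin\kappa_i[t-1]$, then the test for $(i,e)$ in (6) has not succeeded before $t$. So $I_{i,e}[t]$ equals the value obtained with $\theta_{i,e}=\infty$, which is independent of $\theta_{i,e}$. This value lies in $(\theta_{i,e},\theta_{i,e}+g]$ with probability at most $1/J$.

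There are at most $N^2M$ such events, so some choice avoids all of them. The asserted property depends only on the situation. By Lemma 3, it then holds for all pairs. ■

**Proof of Lemma 5:** Take two pairs as in (*a*). By symmetry, assume that $e\in\kappa_i^\omega[t]\setminus\kappa_i^{\omega'}[t']$. Comparability implies that $e$ was added by the threshold test. By Lemma 4, its influence exceeds $\theta_{i,e}+g$ in the first pair and is at most $\theta_{i,e}$ in the second.

Align the two windows, which have equal length, and restrict all operators to them. Let $r$ attain the maximum that defines the first influence. Let $h,h'$ be the final rows of $H^\omega,H^{\omega'}$ for coordinate $r$. They vanish at the final time, so we consider only earlier points. If $\Omega,\Omega'$ are the sets of points holding $e$ in the two scenarios, then

$$|h_\Omega|-|h'_{\Omega'}|\ge g. \tag{10}$$

Let $\mathcal L,\mathcal L'$ be the sets of live points. Let $\mathcal A$ be the set of points that are live in both scenarios and have the same $\kappa$ in both. Put $f=h-h'$.

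Equip probing tables with the maximum norm, and consider the functional $\ell(\sigma)=\psi_r(\omega,t)-\psi_r(\omega',t')$. Distinct times under consideration have distinct residues. At a given point, the two scenarios use the same entry of $\sigma$ exactly when the point is in $\mathcal A$. The norm of $\ell$ is therefore

$$\eta=|f_{\mathcal A}|+|h_{\mathcal L\setminus\mathcal A}|+|h'_{\mathcal L'\setminus\mathcal A}|.$$

We first bound $f$, including its entries at failed actuators. Put $\phi=hK^\omega-h'K^{\omega'}$. The rows of the two controllers agree on $\mathcal A$, and each controller vanishes at its failed points. So $|\phi|\le\gamma\eta$. By (2), $f=\phi P$.

Let $K^*$ be the controller given by **A2** for the two failure sets. By (2) again,

$$\phi H^*=f+fK^*H^*.$$

The nonzero rows of $K^*$ lie in $\mathcal L\cap\mathcal L'$, and $|f_{\mathcal L\cap\mathcal L'}|\le\eta$. Hence $|f|\le2\gamma^2\eta$.

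Let $\mathcal D$ be the set of points at which the two values of $\kappa$ differ. A station $j$ that has failed in both scenarios holds $\{j\}$ in both. Thus $\mathcal D\subseteq(\mathcal L\cup\mathcal L')\setminus\mathcal A$. Writing $h=h'+f$ at the points of $\mathcal D\setminus\mathcal L$, we get $|h_{\mathcal D}|\le\eta+|f_{\mathcal D}|$. Outside $\mathcal D$, the sets $\Omega$ and $\Omega'$ coincide. Therefore

$$|h_\Omega|\le|h'_{\Omega'}|+|f|+\eta\le|h'_{\Omega'}|+3\gamma^2\eta.$$

With (10), this gives $\eta\ge g/(3\gamma^2)$.

Select one such functional for each station, phase and pair of situations to which (*a*) applies. There are at most $NWM^2$. For (*b*), all points are live, so the norm of $\psi_{y_j}(\omega,t)$ is the absolute sum of the restricted row, which is at least $\varepsilon\ge g/(3\gamma^2)$. This adds at most $NWM$ functionals, for a total of at most $R$.

Ball's theorem gives a table of norm at most $S$ on which all these functionals have modulus at least $Sg/(3\gamma^2R)$. By (5), this is at least $5G$. ■

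**Proof of Theorem 2:** Take all $t_j=0$, run Algorithm 1, and let $\omega$ be the true scenario. We show by induction on $t$ that every live station obtains $\hat\kappa_i=\kappa_i^\omega[t]$.

Assume this before time $t$. Then $u=K^\omega z+d^\omega$ before $t$, and so $z=T^\omega(\xi,d^\omega)$ up to and including $t$. By Lemma 2, $\xi$ contributes at most $G$ to any coordinate. The probes at lags greater than $W$ contribute at most $G\nu^{-W}S\le G$. Hence

$$|z_r[t]-\psi_r(\omega,t)|\le2G\quad\text{for every } r. \tag{11}$$

So the true pair passes the test in Step 1. Any other pair that passes is comparable to it at $i$, and their signatures differ by at most $4G$ on $\mathcal R_i[t]$. By Lemma 5(*a*), both give the same new set. This completes the induction.

Consequently $z=T^\omega(\xi,d^\omega)$ at all times, and the peak is at most $GS\le\Lambda^{23k+29}$. ■

**Proof of Theorem 1:** Denote the index bound in **A1** by $\gamma_0$, the controllers by $K_0^\Theta$, and their closed loops by $T_0^\Theta,H_0^\Theta$. We apply the construction with $\gamma=3\gamma_0^3$. Put $\delta=1/(24\gamma_0^5)$.

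*Start times.* Let $\alpha_j[t]$ be the absolute sum of row $(y_j,t)$ of $H_0^\emptyset$. It is nondecreasing in $t$, and

$$\alpha_j[\infty]-\alpha_j[W]\le\gamma_0e^{-2W/\gamma_0}\le\gamma\nu^{-W}\le\varepsilon\le\delta.$$

If $\alpha_j[W]\ge\delta$, let $t_j$ be the first time at which $\alpha_j\ge\delta$. Otherwise, let $t_j=\infty$. Then $\|UH_0^\emptyset\|\le2\delta$.

*Ignoring readings before their start times.* By (3),

$$\|UH_0^\Theta\|\le2\delta(1+2\gamma_0^2)\le6\gamma_0^2\delta.$$

For $\mu=e^{1/\gamma_0}$, the Cauchy–Schwarz inequality gives $\|UH_0^\Theta\|_\mu\le(6\gamma_0^3\delta)^{1/2}=1/(2\gamma_0)$. The closed loop of $K^\Theta=K_0^\Theta(I-U)$ satisfies

$$T^\Theta=T_0^\Theta-H_0^\Theta K_0^\Theta UT^\Theta.$$

On each finite horizon, it follows that $\|UT^\Theta\|_\mu\le\gamma_0+\frac12\|UT^\Theta\|_\mu$. Thus $\|UT^\Theta\|_\mu\le2\gamma_0$, and $\|T^\Theta\|_\mu\le\gamma_0+2\gamma_0^3\le\gamma$. Since $\mu\ge e^{2/\gamma}$, each $K^\Theta$ has index at most $\gamma$. Assumption **A2** holds with $K^\emptyset$, so Lemmas 1–5 apply.

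*Detecting cut links.* Station $i$ declares link $(j,i)$ cut at time $t$ exactly when $t\ge t_j$ and the delivered value lies in $[-1,1]$. It then runs Algorithm 1.

Obtain $\omega$ from the true scenario as follows. Postpone each failure of sensor $j$, or of a link leaving it, from its onset $\tau$ to $\max(\tau,t_j)$, and delete it if $t_j=\infty$. This changes no reading that the stations use.

Let $t\ge t_j$, and let $h$ be row $(y_j,t)$ of $H^\omega$ restricted to lags at most $W$. The corresponding row of $H_0^\emptyset$ has absolute sum $\alpha_j[\min(t,W)]\ge\delta$. On this window,

$$H_0^\emptyset=H^\omega\big(I+(K_0^\emptyset-K^\omega)H_0^\emptyset\big),$$

and $\|K^\omega\|\le\gamma_0$. Hence $|h|\ge\delta/(3\gamma_0^2)\ge\varepsilon$, and Lemma 5(*b*) gives $|\psi_{y_j}(\omega,t)|\ge5G$.

Now repeat the induction in the proof of Theorem 2. At time $t$, (11) gives $|y_j[t]|\ge3G>1$ whenever $t\ge t_j$. The links declared cut are therefore exactly those cut in $\omega$, and the induction step proceeds as before. The peak is at most $\Lambda^{23k+29}$, with $\Lambda=\lceil30N\gamma_0^3\rceil$. ■

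**Proof of Theorem 3:** Use (7) with $a=\sqrt\gamma/2\ge(2k+1)^2$. There are $k$ sensors, $k(k+1)$ actuators and $k(k+1)$ links. With the known-failure controller of Section V,

$$x_l[t+1]=-a\,v_{l-1}[t]+\sum_b d_{l,b}[t]+w_l[t].$$

Every row of $T$ has absolute sum at most $a(a+k+3)+1\le2a^2$ and involves lags at most two. Since $e^{4/\gamma}\le2$ and the rows of $K$ have sum at most $a$, the index is at most $4a^2=\gamma$. So **A1** holds.

Fix any decentralized controller, and let cut links deliver zero. Compare the two runs with $x_0[0]=\pm1$ and all other entries of $\xi$ zero. Let $D_l$ be the difference between their values of $x_l[l]$, so that $D_0=2$.

We choose at most one failed link per stage, in increasing order of stages, with all onsets at time zero. The data of a station at stage $l$ depend only on the earlier stages and on its own link. Let $\beta_b$ be the difference between the two values of $u_{l,b}[l-1]$ when this link is intact. If the link is cut, the difference is zero.

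With no failure at stage $l$, the value of $D_l$ is $E_*=aD_{l-1}+\sum_b\beta_b$. With link $b$ cut, it is $E_b=E_*-\beta_b$. Since

$$\sum_{b=0}^kE_b-kE_*=aD_{l-1},$$

one of these choices gives $|D_l|\ge a|D_{l-1}|/(2k+1)$.

After $k$ stages, one of the runs has $|x_k[k]|\ge(a/(2k+1))^k$, which is the first bound. This is at least $a^{k/2}$. Finally, $N\gamma\le20k^2a^2\le a^4$. ■

**Proof of Corollary 1:** Fix $\Theta\in\mathcal F$, and regard each actuator with its surviving links as one channel. This system has no fixed mode of modulus at least one. By the Wang–Davison theorem [2], such a system is internally stabilized by proper finite-dimensional time-invariant controllers, one per channel.

Let $A_i$ be the state matrix of controller $i$, and let $\lambda$ denote the unit delay. Multiplying its transfer function by $\det(I-\lambda A_i)$ expresses $u_i$ through finitely many of its own past values and its measurements. This is a finite-order controller that avoids $\Theta$.

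The determinant of the resulting loop equations in $(x,u)$ is $\det(I-\lambda A_{\rm cl})$, where $A_{\rm cl}$ is the stable closed-loop state matrix. All impulse responses of $T$ therefore decay exponentially, and Definition 2 holds for all large $\gamma$. The family $\mathcal F$ is finite, so one $\gamma$ serves for every $\Theta$. ■

**Proof of Corollary 2:** Suppose that all failures occur by time $t_f$. The onsets in $\omega$, including postponed ones, are at most $t_f+W$. By the proof of Lemma 3, $\kappa$ is constant from time $t_f+W+V$ on. Let the stations keep their sets and omit the probes after that time.

Then $z=T^\omega(\xi,d)$, where $d$ has finite support and entries bounded by $S$. Lemma 2 gives

$$\|z[t]\|_\infty\le G\max_{s\le t}\nu^{-(t-s)}\max\big(\|\xi[s]\|_\infty,\|d[s]\|_\infty\big),$$

which implies all the claims. ■
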